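\documentclass[10pt,leqno]{article}
\usepackage{amssymb,amsmath}
\def\R{{\bf R}}
\def\Z{{\bf Z}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\L{{\mathcal L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand\proof{\noindent{\bf Proof. }}
\newcommand\qed{\begin{flushright}{\sc Q.E.D.}\end{flushright}}

\title{On vertices of the cube close to subspaces of codimension at least two
spanned by random $\{\pm1\}$-vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $v_1,\ldots,v_p$ be independent uniform vectors in $\{\pm1\}^n$, where $k=n-p\ge2$, and put
$\delta_*=\sqrt k\,\min\{2^{-n/k},n^{-1/2}\}$. We show that the probability that a $\{\pm1\}$-vector other than
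$\pm v_1,\ldots,\pm v_p$ lies within Euclidean distance $\delta$ of their span is
$$4\binom p3\left(\frac34\right)^n+O\left(p^5\left(\frac58\right)^n+\left(\frac{C\delta}{\delta_*}\right)^k\right)$$
for all $\delta\ge0$, with absolute constants. For $p\le n-2$ this extends the Kalai--Linial--Odlyzko asymptotics from the
span to a neighbourhood of it. The scale $\delta_*$ is optimal up to a constant factor: it is the typical distance from the
span to the nearest such vector. This determines the order of the energy gap of the Kanter--Sompolinsky associative
memory for every $p\le n-2$. For $p=n-1$ only the upper bound on the typical distance is proved.
\end{abstract}

\section{Introduction.}

The associative memory studied by I.~Kanter and H.~Sompolinsky \cite{KaSo} stores vectors $v_1,\ldots,v_p\in\{\pm1\}^n$
through their span $V\subset\R^n$. Up to an additive constant, the energy of a vertex $s\in\{\pm1\}^n$ is
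$\frac12\dist(s,V)^2$. Suppose that the $v_i$ are independent and uniform, and let $\P(p,n)$ be the probability that $V$
contains a vertex other than $\pm v_1,\ldots,\pm v_p$. The conjecture of G.~Kalai, N.~Linial and A.~M.~Odlyzko says that
for $3\le p\le n-1$ it is asymptotic to the probability $\P_3(p,n)$ that three of the $v_i$ already span an extra vertex.
By \cite{Odl},
\begin{equation}\label{P3}
\P_3(p,n)=4\binom p3\left(\frac34\right)^n+O\left(p^4\left(\frac58\right)^n\right).
\end{equation}
Odlyzko proved the conjecture for $p\le n-10n/\ln n$, and this range was later extended.

\begin{theorem}
{\rm (J.~Kahn, J.~Koml\'os, E.~Szemer\'edi \cite{KKS})} There is a constant $C$ such that
$\P(p,n)\sim4\binom p3(3/4)^n$ as $n\to\infty$, provided that $3\le p\le n-C$.
\end{theorem}

The main theorem of A.~A.~Irmatov \cite{Ir2} states that $\P(p,n)=\P_3(p,n)+O((5/8+o(1))^n)$ for all $p\le n-1$. Its
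proof uses \cite{Ir1}. Unresolved points in these arguments are reported in \cite{JSS} and \cite{Xie}, and we use neither
paper. X.~Xie \cite{Xie} proved that $\P(p,n)=O(n^{-A})$ for $p\le n-1$ and every fixed $A$. The related probability that
an $n\times n$ sign matrix is singular was shown to be $(1/2+o(1))^n$ by K.~Tikhomirov \cite{Tik}, and
$(2+o(1))n^22^{-n}$ by X.~Hu, Z.~Song and X.~Wu \cite{HSW}.

The results on $\P(p,n)$ say that the number
$$\Delta=\min\{\dist(s,V):\ s\in\{\pm1\}^n\setminus\{\pm v_1,\ldots,\pm v_p\}\}$$
is usually positive. They do not estimate its size, although $\Delta^2/2$ is the energy gap between the stored vectors and
all other states. We therefore study
$$\P(p,n;\delta)=\P(\Delta\le\delta),\qquad\mbox{so that}\quad\P(p,n;0)=\P(p,n).$$
Throughout the paper,
\begin{equation}\label{dstar}
k=n-p,\qquad\delta_*=\delta_*(p,n)=\sqrt k\,\min\{2^{-n/k},\,n^{-1/2}\}.
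\end{equation}
The two terms of the minimum cross at $k=2n/\log_2n$. The second comes from vertices adjacent to a stored vector. The
first is familiar from random number partitioning \cite{KKLO} and the balancing of Gaussian vectors \cite{Cos,TMR}. In
those problems the linear forms have independent continuous coefficients. Here the forms defining $V$ are rational and
vanish at $v_1,\ldots,v_p$.

For one independent random vertex $s$ and $k\le cn$, M.~Rudelson and R.~Vershynin \cite{RV1} proved that
$\P(\dist(s,V)\le t\sqrt k)\le(Ct)^k+e^{-cn}$. The last term is too large to be summed over $2^n$ vertices. We follow
instead the scheme of \cite{Odl,KKS}: solve $p$ of the $n$ equations and test the solution on the other $k$. The structure of
the solution is controlled by Tikhomirov's inversion of randomness \cite{Tik}. The main additional task is to run this
scheme for approximate solutions while losing only a factor $C^k$. This is done in Lemmas \ref{bases} and \ref{norm}.

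Call a vector a {\it short sum} if it equals $\pm v_{i_1}\pm\cdots\pm v_{i_m}$ with distinct indices and
$m\in\{1,3,5,7\}$.

\begin{theorem}\label{main}
{\bf (Main theorem)} Let $1\le p\le n-2$ and $\delta\ge0$. Then
\begin{equation}\label{maina}
\P(p,n;\delta)=4\binom p3\left(\frac34\right)^n+O\left(p^5\left(\frac58\right)^n+\left(\frac{C\delta}{\delta_*}\right)^k\right),
\end{equation}
where $C$ and the implied constant are absolute. Moreover, let $\mathcal E_\delta$ be the event that some vertex which is
not a short sum lies within distance $\delta$ of $V$. For every $\epsilon>0$ there is $C_\epsilon$, depending only on
$\epsilon$, such that
\begin{equation}\label{mainb}
\P(\mathcal E_\delta)\le\left(\frac{C_\epsilon\delta}{\delta_*}\right)^k+C_\epsilon\left(\frac12+\epsilon\right)^n.
\end{equation}
\end{theorem}

The next theorem gives bounds in the opposite direction.

\begin{theorem}\label{sharp}
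{\rm(a)} For $1\le p\le n-1$ and $T\ge1$ we have, with absolute constants,
$$\P(\Delta>T\delta_*)\le(C/T)^{k/2}+O((3/5)^n).$$
{\rm(b)} If $n$ is sufficiently large and $m$ is an integer with $1\le m<k\le n/2$, then
$$\P(p,n;\,n^22^{-p/m})\ge\tfrac12\left(n^{-2}2^{-p/m}\right)^{k-m}.$$
\end{theorem}

\begin{corollary}\label{cor}
Let $n\to\infty$.

{\rm(a)} Uniformly in $1\le p\le n-2$ and $T\ge1$, we have $\delta_*/T\le\Delta\le T\delta_*$ with probability at least
$1-O(1/T)-o(1)$.

{\rm(b)} The asymptotics $\P(p,n;\delta)\sim4\binom p3(3/4)^n$ holds if $3\le p\le n-2$ and
$\delta\le c(3/4)^{n/k}\delta_*$, where $c>0$ is absolute. It also holds if $2\le k\le2n/\log_2n$ and
$\delta\le(3/8)^{n/k}$.

{\rm(c)} If $k\to\infty$ and $k=o(n/\log n)$, the base $3/8$ is best possible: for fixed $b\in(3/8,1/2)$ we have
$\P(p,n;b^{n/k})=(2b+o(1))^n$.
\end{corollary}

The assumption $k\ge2$ is needed in inequality (\ref{floor}) below. For $p=n-1$ we prove only Theorem \ref{sharp}(a), and
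we do not improve the known results on $\P(n-1,n)$.

\section{Relation between the distance to $V$ and the solutions of square $\{\pm1\}$-systems.}

Let $M$ be the $p\times n$ matrix with rows $v_1,\ldots,v_p$, and let $c_1,\ldots,c_n$ be its columns. We write $|x|$,
$|x|_1$ and $|x|_\infty$ for the Euclidean, $\ell_1$ and $\ell_\infty$ norms, and $\|\cdot\|$ for the operator norm. The
letter $\xi$ denotes a uniform sign vector of the appropriate dimension, and
$$\L(x,t)=\max_{b\in\R}\P(|\langle x,\xi\rangle-b|\le t).$$
Constants $C,c>0$ may change from line to line. They may depend on fixed parameters such as $\epsilon,\mu,\nu$, but never
on $n$, $p$ or $\delta$. We assume that $n$ is large in terms of the fixed parameters.

We use the following known results.

\begin{itemize}
\item[(F1)] (\cite[Lemma 3.4]{Tik}) There is an absolute $K\ge9$ such that a random sign matrix with at most $n$ rows and
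at most $n$ columns has norm at most $K\sqrt n$ with probability at least $1-2^{-n}$.

\item[(F2)] (\cite{Erd}) If $m$ coordinates of $x$ have modulus at least $r>0$, then $\langle x,\xi\rangle$ lies in a given
half-open interval of length $2r$ with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le m^{-1/2}$.

\item[(F3)] (Berry--Esseen inequality, with constant at most $1$) If $0<|x|_\infty\le t$, then $\L(x,t)\le3t/|x|$.

\item[(F4)] (Hanson--Wright inequality, see \cite{RV2}) For an orthogonal projection $P$ of rank $m$,
$\P(\bigl||P\xi|^2-m\bigr|>u)\le2\exp(-c\min\{u^2/m,u\})$. In particular, $\E|P\xi|^k\le(C(m+k))^{k/2}$.

\item[(F5)] ($\epsilon$-net theorem, see \cite{BEHW}) Let a family of subsets of a finite set have VC-dimension at most
$d\ge1$, and let each member have density at least $\beta>0$. Then $\lceil C_\beta d\rceil$ independent uniform points meet
every member with probability at least $1/2$. Unions of two half-spaces of $\R^k$ have VC-dimension $O(k)$.

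\item[(F6)] (\cite[Theorem A]{Tik}) For fixed $\epsilon>0$ and large $n$, the least singular value of a random $n\times n$
sign matrix is at most $t/\sqrt n$ with probability at most $C_\epsilon t+(1/2+\epsilon)^n$. In particular, $M$ has rank
$p$ with probability at least $1-(1/2+\epsilon)^n$.

\item[(F7)] (A special case of \cite[Corollary 4.3]{Tik}, written for signs) For $\mu,\epsilon\in(0,1/2)$ and $B\ge1$ there
is $L_0=L_0(\mu,\epsilon,B)$ such that the following holds for every $H\ge1$ and all $p\ge p_0(\mu,\epsilon,B,H)$. Let
$1\le N\le(1/2+\epsilon)^{-p}$ and $2\le h_i<p$ be integers with $\prod_{i=1}^p(3h_i)\le B^p$, and let $I\subset[p]$ have
size $\lfloor\mu p\rfloor$. Then the set
$$\{y\in\Z^p:\ |y_i|\le h_iN\mbox{ for all }i,\quad|y_i|>N\mbox{ for }i\in I\}$$
contains at most $e^{-Hp}(BN)^p$ vectors $y$ with $\L(y,2\sqrt p)\ge L_0/N$.
\end{itemize}

The following notion is a form of the incompressibility used in \cite{RV1,Tik}.

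\begin{definition}
A vector $x\in\R^d$, $d\le n$, is $\mu$-spread if $x\ne0$ and at least $\mu n$ of its coordinates satisfy
$|x_i|\ge\mu|x|/\sqrt n$.
\end{definition}

A $\mu$-spread vector is also $\mu'$-spread for $\mu'\le\mu$. If $t\ge\mu/\sqrt n$, a closed interval of length $2t$ is
covered by at most $2t\sqrt n/\mu$ half-open intervals of length $2\mu/\sqrt n$. So, by (F2), a $\mu$-spread unit vector
satisfies
\begin{equation}\label{coarse}
\L(x,t)\le2\mu^{-3/2}t\qquad\mbox{for }t\ge\mu/\sqrt n.
\end{equation}
For any $x$, $b$ and $t>0$ we have $\E e^{-|\langle x,\xi\rangle-b|/t}\le2\L(x,t)\sum_{i\ge0}e^{-2i}$. By Markov's
inequality, for independent $\xi_1,\ldots,\xi_m$ and real $b_1,\ldots,b_m$,
\begin{equation}\label{tensor}
\P\Bigl(\sum_{j=1}^m|\langle x,\xi_j\rangle-b_j|\le mt\Bigr)\le(7\L(x,t))^m.
\end{equation}

In the rest of this section $\epsilon,\mu,\nu\in(0,1/2)$ are fixed, $n/2\le p\le n-1$, and
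$$R=\sqrt n\,\delta/\nu,\qquad t_0=(1/2+\epsilon)^p.$$
For a $k$-set $J\subset[n]$, let $A_J$ be the square matrix obtained from $M$ by deleting the columns in $J$. If $A_J$ is
invertible and $z\in\R^n$, let $\alpha_J(z)$ be the solution of the system $\langle\alpha,c_j\rangle=z_j$, $j\notin J$.
Call $J$ {\it good for $z$} if $A_J$ is invertible and
\begin{equation}\label{good}
|M^T\alpha_J(z)-z|_1=\sum_{j\in J}|\langle\alpha_J(z),c_j\rangle-z_j|\le R.
\end{equation}

A union bound over $J$ would cost a factor $\binom nk$. The next lemma allows us to average over $J$ instead. Averaging
over subsets appears in \cite{RV1}, and a similar use of VC-dimension appears in \cite{KM}.

\begin{lemma}\label{bases}
Suppose that $M$ has rank $p$ and that every nonzero vector of $V^\perp$ is $\nu$-spread. Let $\dist(z,V)\le\delta$, and
let $S\subset[n]$ have size at most $\nu n/2$. Then at least a fraction $C^{-k}$ of the $k$-subsets of $[n]\setminus S$
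are good for $z$.
\end{lemma}

\proof Let $P$ be the orthogonal projection onto $V^\perp$, and put $u_j=Pe_j$. For a unit vector $x\in V^\perp$ we have
$\langle u_j,x\rangle=x_j$. Hence the set $\{j\notin S:|\langle u_j,x\rangle|\ge\nu/\sqrt n\}$ has density at least
$\nu/2$ in $[n]\setminus S$. By (F5), a sample of $m=O(k)$ independent uniform indices from $[n]\setminus S$ meets all
these sets with probability at least $1/2$.

Fix such a sample. By separation, the convex hull of the sampled vectors $\pm u_j$ contains the ball of radius
$\nu/\sqrt n$ in $V^\perp$. Thus $Pz=\sum\rho_ju_j$ for a vector $\rho$ supported on the sample, with $|\rho|_1\le R$. If
the $u_j$ with $\rho_j\ne0$ are dependent, move $\rho$ along a dependence, in a direction in which $|\rho|_1$ does not
increase, until a coordinate vanishes. Repeating this, we may assume that they are independent. Complete them, within the
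sample, to a basis $(u_j)_{j\in J}$ of $V^\perp$.

No nonzero vector of $V$ is supported on $J$, so $A_J$ is invertible. Also $z-\rho\in V$ agrees with $z$ outside $J$, so
$z-\rho=M^T\alpha_J(z)$. Hence $J$ is good. If $q$ is the fraction of good $k$-sets, the sample contains one with
probability at most $\binom mkq$. Therefore $q\ge2^{-m-1}$.
\qed

Next we show that the solution is rarely short. The second estimate is close in spirit to the delocalization bounds for
normal vectors in \cite{NV}.

\begin{lemma}\label{norm}
Let $A$ be a random $p\times p$ sign matrix, and let $\Omega$ be the event that $A$ is invertible and
$\|A\|\le K\sqrt n$. On $\Omega$ define $\alpha$ by $A^T\alpha=z$.

{\rm(a)} If $z\in\Z^p\setminus\{0\}$ is fixed, then $\E[1_\Omega|\alpha|^{-k}]\le(C\min\{\sqrt k,\sqrt n/|z|\})^k$.

{\rm(b)} If $z$ is uniform in $\{\pm1\}^p$ and independent of $A$, then
$\E[1_\Omega|\alpha|^{-k}]\le(C\sqrt{k/n})^k$.
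\end{lemma}

\proof (a) On $\Omega$ we have $|\alpha|\ge|z|/(K\sqrt n)$, which gives one bound. For the other, denote the columns of
$A$ by $c_1,\ldots,c_p$ and assume that $z_1\ne0$. Condition on $c_2,\ldots,c_p$, which we may take to be linearly
independent. The vectors $y$ for which $(\langle y,c_j\rangle)_{j\ge2}$ is a multiple of $(z_j)_{j\ge2}$ form a subspace
$F$ of dimension at most $2$. It contains $\alpha$ and does not depend on $c_1$. Hence
$1\le|\langle\alpha,c_1\rangle|\le|\alpha||P_Fc_1|$, and (F4) gives the bound $(C\sqrt k)^k$.

(b) Let $a_1,\ldots,a_p$ be the rows of $A$, so that $z=\sum\alpha_ia_i$. Let $1\le m\le p$, and let $I\subset[p]$ have
size $m$. Choose an $m$-dimensional subspace $F$ orthogonal to the rows outside $I$, as a function of those rows, and put
$u=P_Fz$. Apply (F4) first to $z$, and then, conditionally on $u$, to the sign vector $(a_i)_{i\in I}$ of length $mp$. With
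probability at least $1-4e^{-cm}$ we get
\begin{equation}\label{block}
|u|^2\ge m/2,\qquad\sum_{i\in I}\langle a_i,u\rangle^2\le2m|u|^2.
\end{equation}
On $\Omega$ we have $|u|^2=\langle z,u\rangle=\sum_{i\in I}\alpha_i\langle a_i,u\rangle$. By the Cauchy--Schwarz
inequality, (\ref{block}) then implies $\sum_{i\in I}\alpha_i^2\ge1/4$.

Take $\lfloor p/m\rfloor$ disjoint sets $I$. By Markov's inequality, with probability at least $1-8e^{-cm}$ at least half
of them satisfy (\ref{block}), and then $|\alpha|^2\ge p/(16m)$. So $U=1_\Omega\,p/|\alpha|^2$ satisfies
$\P(U>16m)\le8e^{-cm}$ for $1\le m\le p$. Since also $U\le K^2n\le2K^2p$, we have $\P(U>y)\le Ce^{-cy}$ for all $y>0$.
Thus $\E U^{k/2}\le(Ck)^{k/2}$.
\qed

Given $L$, call a nonzero $\alpha\in\R^p$ {\it regular} if $\L(\alpha,t|\alpha|)\le Lt$ for all $t\ge t_0$. The following
lemma adapts the threshold and rounding argument of \cite{Tik} to inhomogeneous systems.

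\begin{lemma}\label{reg}
Call a $p\times p$ sign matrix $A$ exceptional if $\|A\|\le K\sqrt n$ and some $\mu$-spread vector $\alpha$ with
$A^T\alpha\in\{-9,\ldots,9\}^p\setminus\{0\}$ is not regular. There is $L=L(\mu,\epsilon)$ such that a random $A$ is
exceptional with probability at most $4^{-n}$.
\end{lemma}

\proof Take $L_0$ from (F7) with $B=24/\mu$, and put $L=\max\{2\mu^{-3/2},10L_0/\mu\}$. Let $A$ be exceptional, with
witness $\alpha$ and $z=A^T\alpha$. Put $x=\alpha/|\alpha|$ and
$$T=\sup\{t>0:\L(x,t)>Lt\}.$$
By (\ref{coarse}), $t_0\le T\le\mu/\sqrt n$. Monotonicity of $\L(x,\cdot)$, used on both sides of $T$, gives $\L(x,T)=LT$.
Put $X=\sqrt p\,x/T$ and $N=\lfloor\mu/(4T)\rfloor$. Then
$$\L(X,\sqrt p)=LT,\qquad\mu/(5T)\le N\le\mu/(4T),\qquad1\le N\le t_0^{-1}\le2^n.$$
We have $A^TX=\lambda_0z$ with $0<\lambda_0\le|A^TX|\le Kn2^n$. Let $\lambda=\lfloor\lambda_0\rfloor$.

We claim that some $Y\in\Z^p$ with $|Y-X|_\infty\le1$ satisfies
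\begin{equation}\label{Y1}
\L(Y,2\sqrt p)\ge L_0/N,
\end{equation}
\begin{equation}\label{Y2}
\E_\xi\exp\bigl(-(\langle Y,\xi\rangle-\lambda l)^2/p\bigr)\le175L/N\qquad\mbox{for }l=-9,\ldots,9.
\end{equation}
Round the coordinates of $X$ independently to adjacent integers so that $\E Y=X$. For fixed $\xi$, the variable
$\Xi=\langle Y-X,\xi\rangle$ has mean zero and variance at most $p/4$. By Hoeffding's inequality,
$\P(|\Xi|\ge u)\le2e^{-2u^2/p}$.

Consider the sign vectors $\xi$ for which $\langle X,\xi\rangle$ lies in an interval attaining $\L(X,\sqrt p)$. Each of
them has $|\Xi|>\sqrt p$ with probability at most $1/4$. So, with probability at least $1/2$, this happens for at most half
of them. Then $\L(Y,2\sqrt p)\ge LT/2\ge L\mu/(10N)$, which gives (\ref{Y1}).

Next put $D=\langle X,\xi\rangle-\lambda l$. Splitting according to whether $|\Xi|<|D|/2$, we get
$\E_Ye^{-(D+\Xi)^2/p}\le3e^{-D^2/(4p)}$. Moreover,
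$$\E_\xi e^{-D^2/(4p)}\le2LT\sum_{i\ge0}e^{-i^2}\le3LT.$$
Thus the sum of the $19$ left sides of (\ref{Y2}) has mean at most $171LT$. It is at most $700LT\le175L/N$ with
probability greater than $3/4$. This proves the claim.

The vector $Y$ also satisfies
\begin{equation}\label{Y3}
|A^TY-\lambda z|\le K\sqrt{np}+9\sqrt p\le2Kn.
\end{equation}
For a fixed quadruple $(N,Y,\lambda,z)$ satisfying (\ref{Y2}), Markov's inequality and the independence of the columns
bound the probability of (\ref{Y3}) by
$$e^{4K^2n^2/p}(175L/N)^p\le(175e^{16K^2}L/N)^p.$$

It remains to count the quadruples. Since $x$ is $\mu$-spread, at least $\mu p$ coordinates of $X$ have modulus at least
$2\sqrt2N$. So $|Y_i|>N$ on a set $I$ of size $\lfloor\mu p\rfloor$. Also $|Y|\le6\sqrt pN/\mu$. Hence the integers
$h_i=\max\{2,\lceil|Y_i|/N\rceil\}$ satisfy $h_i<p$ and $\sum h_i\le8p/\mu$, and therefore $\prod(3h_i)\le B^p$. There
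are at most $2^p2^{8p/\mu}$ choices of $I$ and $(h_i)$. By (\ref{Y1}) and (F7), each choice leaves at most
$e^{-Hp}(BN)^p$ vectors $Y$ for a given $N$. Finally, there are at most $2^n(Kn2^n+1)19^p$ choices of $(N,\lambda,z)$.

The powers of $N$ cancel, so the total probability is at most $C^pe^{-Hp}$ with $C$ independent of $H$. A large enough
$H$ gives the result.
\qed

Let $\mathcal G$ be the event that $M$ has rank $p$, $\|M\|\le K\sqrt n$, every nonzero vector of $V^\perp$ is
$\nu$-spread, and no $A_J$ is exceptional. For $z\in\R^n$ and $S\subset[n]$, let $\mathcal B(z,S)$ be the event that
$\mathcal G$ holds, $\dist(z,V)\le\delta$, and $\alpha_J(z)$ is $\mu$-spread for every $J\subset[n]\setminus S$ that is
good for $z$.

\begin{theorem}\label{key}
For $n/2\le p\le n-1$ we have
\begin{equation}\label{keys}
\sum_{s\in\{\pm1\}^n}\P(\mathcal B(s,\emptyset))\le2^n\left(\frac{C\delta}{\sqrt k}\right)^k+2^n(Ct_0)^k.
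\end{equation}
If moreover $w\in\{-9,\ldots,9\}^n$ and $1\le|\supp w|\le\nu n/2$, then
\begin{equation}\label{keyw}
\P(\mathcal B(w,\supp w))\le\left(C\delta\min\left\{\sqrt{\frac nk},\frac n{k|w|}\right\}\right)^k+(Ct_0)^k.
\end{equation}
\end{theorem}

\proof Let $(z,S)$ be $(s,\emptyset)$ or $(w,\supp w)$. For a $k$-set $J\subset[n]\setminus S$, let $\Omega_J$ be the
event that $A_J$ is invertible and $\|A_J\|\le K\sqrt n$. Let $\mathcal D_J$ be the event that $\Omega_J$ holds,
$\alpha_J(z)$ is regular, and (\ref{good}) holds.

The restriction of $z$ to $[n]\setminus J$ is nonzero. So on $\mathcal B(z,S)$ the event $\mathcal D_J$ holds for every
good $J\subset[n]\setminus S$. By Lemma \ref{bases}, $\P(\mathcal B(z,S))$ is at most $C^k$ times the average of
$\P(\mathcal D_J)$ over $J$.

Condition on $A_J$. This determines $\alpha=\alpha_J(z)$, and the columns in $J$ remain independent and uniform. Apply
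(\ref{tensor}) with $m=k$ and $t=\max\{R/k,t_0|\alpha|\}$. By regularity,
$$\P(\mathcal D_J)\le(7LR/k)^k\,\E[1_{\Omega_J}|\alpha_J(z)|^{-k}]+(7Lt_0)^k.$$
For $z=w$, the restriction of $w$ to $[n]\setminus J$ has norm $|w|$, and Lemma \ref{norm}(a) gives (\ref{keyw}). For
$z=s$, average over $s$ and apply Lemma \ref{norm}(b) to get (\ref{keys}).
\qed

\section{Proof of the Main Theorem.}

Fix $\epsilon\in(0,1/10)$. We prove (\ref{mainb}) with $5\epsilon$ in place of $\epsilon$. By enlarging $C_\epsilon$, we
may assume that $n$ is large and that $\delta\le\delta_*\le1$. Choose $\theta\in(0,1/10)$ so small that
$$2^{-m}\sum_{i\le2\theta m}\binom mi\le(1/2+\epsilon)^m\qquad\mbox{for all }m.$$
We begin with coefficient vectors that are not spread. The first lemma is a standard net argument, as in
\cite[Proposition 3.6]{Tik}.

\begin{lemma}\label{net}
For every $\eta>0$ there is $\mu_0=\mu_0(\eta)\in(0,1/2)$ with the following property. Let $d\le n$ and $n/2\le m\le n$,
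and let $F\subset\R$ be finite. Let $\mathcal X\subset\R^d$ consist of vectors $x$ that have norm at most $24$, are not
$\mu_0$-spread, and satisfy $\P(\dist(\langle x,\xi\rangle,F)\le\eta)\le1/2$. Let $\xi_1,\ldots,\xi_m$ be independent.
Then, with probability at least $1-2(1/2+2\epsilon)^m$, every $x\in\mathcal X$ satisfies
$\dist(\langle x,\xi_j\rangle,F)>\eta/2$ for at least $\theta m$ indices $j$.
\end{lemma}

\proof Each $x\in\mathcal X$ is within $24\mu_0$ of a vector of norm at most $24$ with fewer than $\mu_0n$ nonzero
coordinates. So $\mathcal X$ is covered by at most $(3e/\mu_0^2)^{\mu_0n}$ balls of radius $48\mu_0$, and it contains a
$96\mu_0$-net of at most that size. For small $\mu_0$ this size is at most $(1+\epsilon)^m$.

By the choice of $\theta$, with probability at least $1-(1/2+2\epsilon)^m$ every net point $x'$ satisfies
$\dist(\langle x',\xi_j\rangle,F)>\eta$ for more than $2\theta m$ indices. Suppose also that the norm bound (F1) holds. If
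$|x-x'|\le96\mu_0$, then $|\langle x-x',\xi_j\rangle|>\eta/2$ for at most $(192K\mu_0/\eta)^2n$ indices. This is at most
$\theta m$ for small $\mu_0$.
\qed

Let $\mathcal A$ be the set of vectors in $\{0,\pm1\}^p$ with at most eight nonzero coordinates.

\begin{lemma}\label{column}
{\rm(a)} Every unit vector $x$ satisfies $\L(x,1/6)\le1/2$.

{\rm(b)} Let $0<r\le1$ and $\eta=r/24$. If $\dist(\alpha,\mathcal A)\ge r$, then
$\P(\dist(\langle\alpha,\xi\rangle,\{\pm1\})\le\eta)\le1/2$.
\end{lemma}

\proof (a) Use (F2) with $m=1$ if $|x|_\infty>1/6$, and (F3) otherwise.

(b) Suppose that some $\alpha_i$ is at distance more than $\eta$ from $\{0,\pm1\}$. Changing $\xi_i$ changes
$\langle\alpha,\xi\rangle$ by a number at distance more than $2\eta$ from $\{0,\pm2\}$. So at most one of the two values
is within $\eta$ of $\{\pm1\}$, and we are done.

Otherwise $|\alpha-a|_\infty\le\eta$ for some $a\in\{0,\pm1\}^p$. If $a\notin\mathcal A$, then (F2) with $m=9$ bounds the
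probability by $2\cdot126/512<1/2$. If $a\in\mathcal A$, the restriction $u$ of $\alpha$ to the complement of $\supp a$
has $|u|_\infty\le\eta$ and $|u|^2\ge r^2-8\eta^2\ge r^2/4$. By (F3), the probability is at most
$2\L(u,\eta)\le12\eta/r=1/2$.
\qed

We now fix the remaining parameters, each depending only on $\epsilon$. Put $\nu=\mu_0(1/6)$. Choose
$0<\kappa\le\theta/4$ with $(1/2+2\epsilon)^{1-\kappa}\le1/2+3\epsilon$. Choose $0<\gamma\le\min\{\theta/4,\nu/2\}$ so
small that
$$\mathcal W=\{w\in\{-9,\ldots,9\}^n:\ 1\le|\supp w|\le\gamma n\}$$
has at most $2^{n/10}$ elements. Put $r=\gamma/(2K)$, $\eta=r/24$ and $\mu=\min\{\nu,\mu_0(\eta)\}$.

By (F1), (F6) and Lemmas \ref{net} and \ref{column}, the following hold with probability $1-O((1/2+2\epsilon)^n)$.
\begin{itemize}
\item[(G1)] $M$ has rank $p$ and $\|M\|\le K\sqrt n$.
\item[(G2)] Every unit vector $x\in\R^p$ that is not $\mu$-spread satisfies $|\langle x,c_j\rangle|>1/12$ for at least
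$\theta n$ indices $j$.
\item[(G3)] If $\alpha\in\R^p$ is not $\mu$-spread, $|\alpha|\le24$ and $\dist(\alpha,\mathcal A)\ge r$, then
$\dist(\langle\alpha,c_j\rangle,\{\pm1\})>\eta/2$ for at least $\theta n$ indices $j$.
\end{itemize}
Call a vertex $s$ {\it essential} if every $\alpha$ with $|M^T\alpha-s|_1\le n^{2/3}$ is $\mu$-spread.

\begin{lemma}\label{reduce}
If {\rm(G1)--(G3)} and $\mathcal E_\delta$ hold, then an essential vertex or a vector of $\mathcal W$ lies within distance
$\delta$ of $V$.
\end{lemma}

\proof Let $s$ witness $\mathcal E_\delta$, and suppose that $s$ is not essential. Take $\alpha$ that is not $\mu$-spread
and has $|M^T\alpha-s|_1\le n^{2/3}$. If $|\alpha|>24$, then (G2) gives $|M^T\alpha-s|_1\ge\theta n$. If $|\alpha|\le24$
and $\dist(\alpha,\mathcal A)\ge r$, then (G3) gives $|M^T\alpha-s|_1\ge\theta\eta n/2$. Both are impossible for large
$n$. So $|\alpha-a|<r$ for some $a\in\mathcal A$.

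The integer vector $w=s-M^Ta$ satisfies $|w|_\infty\le9$ and $|w|_1\le n^{2/3}+Krn\le\gamma n$. If $w=0$, then
$|\supp a|$ is odd by parity, and $s$ is a short sum, contrary to its choice. Hence $w\in\mathcal W$, and
$\dist(w,V)=\dist(s,V)\le\delta$.
\qed

It remains to estimate the probability of three cases, each under (G1)--(G3):
\begin{align*}
&\mbox{\it Case 1.}\quad k\ge\kappa n,\mbox{ and }\mathcal E_\delta\mbox{ holds;}\\
&\mbox{\it Case 2.}\quad 2\le k<\kappa n,\mbox{ and an essential vertex is within $\delta$ of $V$;}\\
&\mbox{\it Case 3.}\quad 2\le k<\kappa n,\mbox{ and a vector of $\mathcal W$ is within $\delta$ of $V$.}
\end{align*}

In Cases 2 and 3 we may also assume the event $\mathcal G$ of Section 2. Indeed, apply Lemma \ref{net} to the rows of $M$,
with $d=n$, $m=p$, $F=\{0\}$, the value $1/6$ in place of $\eta$, and $\mathcal X$ the set of unit vectors that are not
$\nu$-spread. It shows that $V^\perp$ contains such a vector with probability at most
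$2(1/2+2\epsilon)^p\le2(1/2+3\epsilon)^n$. By Lemma \ref{reg}, some $A_J$ is exceptional with probability at most $2^{-n}$.

In these two cases $pk\ge2(n-2)$, and so
\begin{equation}\label{floor}
2^n(Ct_0)^k\le2^n(1/2+2\epsilon)^{pk}\le2^n(1/2+2\epsilon)^{2n-4}\le16(1/2+5\epsilon)^n.
\end{equation}
We will also use (\ref{dstar}) in the form
\begin{equation}\label{dk}
\delta_*^{-k}=k^{-k/2}\max\{2^n,n^{k/2}\}.
\end{equation}

\subsection{Case 1: $k\ge\kappa n$.}

\begin{lemma}\label{case1}
If $k\ge\kappa n$, then {\rm(G1)--(G3)} and $\mathcal E_\delta$ hold together with probability at most
$(C\delta/\delta_*)^k+2^{-n}$.
\end{lemma}

\proof Let $t\in(0,1)$ be a small constant, and put $\delta_0=t/(2K)$. Since $\delta_*\le1$, the bound is trivial for
$\delta>\delta_0$ once $C\ge1/\delta_0$. Let $\delta\le\delta_0$, and let $z$ be the vector given by Lemma \ref{reduce}.
Take $\alpha$ with $|M^T\alpha-z|\le\delta_0$. Then $|\alpha|\ge|z|/(2K\sqrt n)$. So $x=\alpha/|\alpha|$ and
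$\lambda=1/|\alpha|$ satisfy
$$|M^Tx-\lambda z|\le t\sqrt n,\qquad0<\lambda\le2K\sqrt n/|z|.$$

The vector $x$ is $\mu$-spread. For an essential vertex $z$ this holds by definition, because
$|M^T\alpha-z|_1\le\sqrt n$. If $z\in\mathcal W$ and $x$ were not $\mu$-spread, (G2) would give at least $\theta n/2$
indices $j\notin\supp z$ with $|\langle x,c_j\rangle|>1/12$. This is impossible for small $t$.

Replace $x$ by a nearest point $x'$ of a fixed $t$-net inside the set of $\mu$-spread unit vectors. The net can be taken
of size at most $(3/t)^p$. Round $\lambda$ down to a multiple $\lambda'$ of $t\sqrt n/|z|$; there are at most $3K/t$
possible values. Then $|M^Tx'-\lambda'z|_1\le(K+2)tn$. By (\ref{coarse}) and (\ref{tensor}), for fixed $(x',\lambda',z)$
this has probability at most $(C_1t)^n$, with $C_1$ independent of $t$. The union bound gives
$$19^n(3K/t)(3/t)^p(C_1t)^n\le C_2^nt^{k-1},$$
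with $C_2$ independent of $t$. As $k-1\ge\kappa n/2$, this is at most $2^{-n}$ when $t$ is small enough.
\qed

\subsection{Case 2: $2\le k<\kappa n$, essential vertices.}

\begin{lemma}\label{case2}
If $2\le k<\kappa n$, the probability that $\mathcal G$ holds and an essential vertex lies within $\delta$ of $V$ is at
most $(C\delta/\delta_*)^k+16(1/2+5\epsilon)^n$.
\end{lemma}

\proof Let $s$ be such a vertex. If $J$ is good for $s$, then $|M^T\alpha_J(s)-s|_1\le\sqrt n/\nu\le n^{2/3}$, so
$\alpha_J(s)$ is $\mu$-spread. Hence $\mathcal B(s,\emptyset)$ holds. Apply (\ref{keys}), (\ref{floor}) and (\ref{dk}).
\qed

\subsection{Case 3: $2\le k<\kappa n$, vectors of $\mathcal W$.}

\begin{lemma}\label{case3}
If $2\le k<\kappa n$, the probability that $\mathcal G$ and {\rm(G2)} hold and a vector of $\mathcal W$ lies within
$\delta$ of $V$ is at most $(C\delta/\delta_*)^k+16(1/2+5\epsilon)^n$.
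\end{lemma}

\proof Let $w$ be such a vector, and let $J$ be good for $w$ and disjoint from $\supp w$. The vector $M^T\alpha_J(w)$
agrees with $w$ outside $J$. So it is nonzero and has at most $(\gamma+\kappa)n<\theta n$ nonzero coordinates. By (G2),
$\alpha_J(w)$ is $\mu$-spread. Thus $\mathcal B(w,\supp w)$ holds.

We sum (\ref{keyw}) over $\mathcal W$. The sum of the terms $(Ct_0)^k$ is bounded by (\ref{floor}). Let $\Sigma$ be the sum
of the other terms. If $k\le n/\log_2n$, then $|\mathcal W|n^{k/2}\le2^n$, so $\Sigma\le2^n(C\delta/\sqrt k)^k$.

Now let $k>n/\log_2n$. At most $(19n)^{\sqrt n}\le2^k$ vectors of $\mathcal W$ have support of size at most $\sqrt n$. The
others have $|w|^2>\sqrt n$, and hence $n/(k|w|)\le n^{-1/8}\sqrt{n/k}$. Since $n^{-k/8}\le2^{-n/8}$,
$$\Sigma\le\left(2^k+2^{n/10}2^{-n/8}\right)\left(C\delta\sqrt{n/k}\right)^k.$$
In both ranges, (\ref{dk}) gives $\Sigma\le(C\delta/\delta_*)^k$ with a larger $C$.
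\qed

Lemmas \ref{reduce}--\ref{case3}, together with the bounds on the probabilities that (G1)--(G3) or $\mathcal G$ fail,
prove (\ref{mainb}).

We deduce (\ref{maina}). For $p\ge3$ the lower bound follows from (\ref{P3}), and for $p<3$ it is trivial. If
$\Delta\le\delta$, then either $\mathcal E_\delta$ holds, or a short sum with $m\in\{3,5,7\}$ terms is a vertex. Up to
sign there are $2^{m-1}\binom pm$ sums with $m$ terms. Each is a vertex with probability $(3/4)^n$, $(5/8)^n$ or
$(35/64)^n$ respectively. Hence
$$\P(p,n;\delta)\le4\binom p3\left(\frac34\right)^n+16\binom p5\left(\frac58\right)^n
+64\binom p7\left(\frac{35}{64}\right)^n+\P(\mathcal E_\delta).$$
Now (\ref{mainb}) with $\epsilon=1/10$ gives (\ref{maina}), and Theorem \ref{main} is proved.
\qed

\section{Sharpness of the Main Theorem.}

\noindent{\bf Proof of Theorem \ref{sharp}(a).} We may assume that $T\ge2$. By (F6), the $v_i$ are linearly independent
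with probability $1-O((3/5)^n)$.

Suppose first that $\delta_*=\sqrt{k/n}$. When the $v_i$ are independent, $\sum_j\dist(e_j,V)^2=k$. So changing the sign of
a suitable coordinate of $v_1$ gives a vertex within $2\sqrt{k/n}$ of $V$. The probability that some $\pm v_i$ differs
from $v_1$ in exactly one coordinate is at most $2n^22^{-n}$. This proves the bound in this case.

Now suppose that $\delta_*=\sqrt k\,2^{-n/k}$. Put $\delta=T\delta_*$ and $\rho=\sqrt{Tk}$. Condition on linearly
independent $v_1,\ldots,v_{p-1}$, and let $P$ be the projection onto their orthogonal complement, which has dimension
$k+1$. Call a vertex $s\notin\{\pm v_1,\ldots,\pm v_{p-1}\}$ {\it isolated} if the choice $v_p=s$ gives $\Delta>\delta$.
Let $\mathcal I$ contain one vertex from each pair $\pm s$ of isolated vertices with $|Ps|\le\rho$.

For distinct $s,s'\in\mathcal I$ we have $\dist(Ps',\R\,Ps)>\delta$. So, if $|\mathcal I|\ge2$, then $t=\delta/\rho<1$ and
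the unit vectors $Ps/|Ps|$ are $t$-separated. The balls of radius $t/2$ around them are disjoint and lie in the shell with
radii $1\pm t/2$. Comparing volumes gives $|\mathcal I|\le2(k+1)(3/t)^k\le(12/t)^k$. Thus in all cases
$|\mathcal I|\le1+2^n(12/\sqrt T)^k$.

The conditional probability that $\Delta>\delta$ is therefore at most
$$2p\,2^{-n}+2(12/\sqrt T)^k+\P(|P\xi|>\rho).$$
By the moment bound in (F4), the last term is at most $(C/T)^{k/2}$.
\qed

\noindent{\bf Proof of Theorem \ref{sharp}(b).} Let $M'$ consist of the first $p+m$ columns of $M$, and put
$\tau=n2^{-p/m}$. Then $\tau\ge\sqrt n\,\delta_*(p,p+m)$. By part (a), with probability $1-o(1)$ some
$s'\in\{\pm1\}^{p+m}$, different from the rows of $M'$ and their negatives, lies within $\tau$ of the row span of $M'$.
Choose $s'$ as a function of $M'$, and write its projection onto that span as $(M')^T\alpha$. By (F6), with probability
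$1-o(1)$ the matrix of the first $p$ columns has least singular value at least $1/n$. In that case $|\alpha|\le n^{3/2}$.

Consider the deterministic set
$$\mathcal S=\{y\in\R^p:\ |y|\le n^{3/2},\ \ \P(\dist(\langle y,\xi\rangle,\{\pm1\})\le2\tau)<\tau/n^3\}.$$
It contains a $(\tau/\sqrt n)$-net of size at most $(3n^2/\tau)^p$. If $\alpha\in\mathcal S$, then some net point $y$
satisfies $\dist(\langle y,c_j\rangle,\{\pm1\})\le2\tau$ for all $j\le p$. This has probability at most
$(3n^2/\tau)^p(\tau/n^3)^p=o(1)$.

So, with probability at least $1/2$, the vector $\alpha$ exists, has norm at most $n^{3/2}$, and is not in $\mathcal S$.
Given such an $M'$, the other $k-m$ columns all satisfy $\dist(\langle\alpha,c_j\rangle,\{\pm1\})\le2\tau$ with
probability at least $(\tau/n^3)^{k-m}$. Extend $s'$ by the nearest signs. The resulting vertex differs from every
$\pm v_i$, and its distance to $V$ is at most $2\sqrt k\,\tau\le n^22^{-p/m}$.
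\qed

\noindent{\bf Proof of Corollary \ref{cor}.} Part (a) follows from (\ref{maina}) with $\delta=\delta_*/T$ and from
Theorem \ref{sharp}(a), since $k\ge2$.

For (b), take $c=1/(2C)$ with $C$ from (\ref{maina}). In the first range,
$(C\delta/\delta_*)^k\le2^{-k}(3/4)^n=o(p^3(3/4)^n)$, because $p+k=n$. In the second range $\delta_*=\sqrt k\,2^{-n/k}$ and
$p\sim n$. There $(C\delta/\delta_*)^k\le(C/\sqrt k)^k(3/4)^n=O((3/4)^n)$, which is again negligible.

For (c), the same computation gives the upper bound $(2b+o(1))^n$. Let $m$ be the largest integer with
$n^22^{-p/m}\le b^{n/k}$. Since $k\to\infty$ and $\log n=o(n/k)$, we have $m=(1+o(1))k/\log_2(1/b)$. In particular,
$1\le m<k$. Theorem \ref{sharp}(b) gives the lower bound
$$\tfrac12\,n^{-2k}\,2^{-p(k/m-1)}=(2b+o(1))^n.$$
\qed

\end{document}
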